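# Apprenticeship Learning with the Optimal Number of Planning Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many times an apprentice must solve an MDP in order to compete with an expert whose reward is an unknown convex combination of $k$ features. Syed and Schapire [1] showed that $O(\alpha^{-2}\ln k)$ planning calls suffice for normalized error $\alpha$, and cutting-plane methods use $O(k\ln(1/\alpha))$. We give a new algorithm that achieves the guarantee of Syed and Schapire, from the same demonstrations and with the same tolerance for approximation, using
$$O\left(\ln\binom{k+\lceil\alpha^{-2}\rceil-1}{k-1}\right)$$
calls. When $k=\alpha^{-2}$ this is $O(k)$, while both earlier bounds are of order $k\ln k$. The bound is optimal up to a constant factor for all $k\ge2$ and $\alpha\le1/4$. Moreover, when $\alpha\to0$ and $k\alpha^2\to\infty$, our algorithm makes $(2+o(1))\alpha^{-2}\ln(k\alpha^2)$ calls, and the constant 2 cannot be improved. The method averages multiplicative weights solutions over a random choice of initial weights, and it can be implemented in randomized polynomial time.

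## 1 Introduction

An agent acting in a Markov Decision Process needs a reward function, and a designer is often unable to supply one. It may be easier to list the features that matter and to demonstrate reasonable behavior. Abbeel and Ng [2] formalized this as *apprenticeship learning*: the reward is an unknown linear combination of $k$ known features, and the apprentice must perform about as well as an observed expert.

Syed and Schapire [1] treated the problem as a zero-sum game between a player who picks a policy and a player who picks a reward. Their MWAL algorithm solves the game with the multiplicative weights method of Freund and Schapire [3]. Each iteration calls a planner, which solves the MDP for one candidate reward. Planning is the expensive step, so the efficiency of the method is measured by its iteration count. This is $O(\alpha^{-2}\ln k)$, where $\alpha$ is the error relative to the range of possible values.

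That count is often described as optimal. Klein and Young [4] proved a matching lower bound, but only when it is at most $k^{1/2-c}$ for a constant $c>0$. When $k$ is small, the center-of-gravity method [5, 6] does better, with $O(k\ln(1/\alpha))$ calls. Between these regimes there is reason to think that both methods are wasteful. Using the discrepancy method of Spencer [7], Grønlund, Larsen and Mathiasen [8] showed that a solution can be compressed to $O(\alpha^{-2}\ln(2+k\alpha^2))$ pure strategies (see also [9]). However, they first make all $O(\alpha^{-2}\ln k)$ calls, and compress afterwards.

In this paper, we show that the extra calls can be avoided. A single algorithm attains the optimal order in every regime. With many features it also attains the optimal leading constant. It retains every error term of the theorem of Syed and Schapire, including the margin by which the apprentice can exceed the expert. The saving over the better of the two earlier bounds is largest, a factor of order $\ln k$, when $k$ is near $\alpha^{-2}$. Our lower bounds show that no further saving is available in the worst case. The price is more computation between calls, although that computation does not involve the MDP.

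Other work has improved MWAL in different respects. Syed, Bowling and Schapire [10] replace the planner by a linear program over the explicit MDP. Zahavy *et al* [11] obtain linear convergence at a rate that depends on the geometry of the instance. Joshi *et al* [12] reduce the number of demonstrations when the expert is nearly optimal in a contextual bandit. For the related problem of convex minimization over $\ell_p$ balls, Bullins *et al* [13] give rates that are tight up to logarithmic factors. Those factors are our subject here.

## 2 Preliminaries

We use the setting of Syed and Schapire [1]. An MDP\R $M=(\mathcal S,\mathcal A,\gamma,D,\theta,\boldsymbol\phi)$ has finite state and action sets, discount factor $\gamma\in(0,1)$, initial distribution $D$, transition function $\theta$, and features $\boldsymbol\phi:\mathcal S\to[-1,1]^k$, where $k\ge2$. The true reward $R^*$ is unknown. The *value* and the *feature expectations* of a policy $\pi$ are
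$$V(\pi)=E\Big[\sum_{t\ge0}\gamma^tR^*(s_t)\,\Big|\,\pi\Big],\qquad \boldsymbol\mu(\pi)=E\Big[\sum_{t\ge0}\gamma^t\boldsymbol\phi(s_t)\,\Big|\,\pi\Big].$$
A *mixed policy* $\psi$ draws a deterministic stationary policy at time 0 and then follows it. Both definitions extend to mixed policies by linearity.

The expert's policy is $\pi_E$, and $\boldsymbol\mu_E=\boldsymbol\mu(\pi_E)$. We observe $m$ independent expert trajectories, and let $\hat{\boldsymbol\mu}_E$ be the average of $\sum_{t=0}^H\gamma^t\boldsymbol\phi(s_t)$ over them. Writing $\mathbb S^k$ for the probability simplex in $\mathbb R^k$, the *game value* and the *representation error* are
$$v^*=\max_\psi\min_{\mathbf w\in\mathbb S^k}\mathbf w\cdot(\boldsymbol\mu(\psi)-\boldsymbol\mu_E),\qquad \epsilon_R=\min_{\mathbf w\in\mathbb S^k}\max_s|R^*(s)-\mathbf w\cdot\boldsymbol\phi(s)|.$$

A *planning call* takes $\mathbf w\in\mathbb S^k$. It returns a policy $\hat\pi$ with $\mathbf w\cdot\boldsymbol\mu(\hat\pi)\ge\max_\pi\mathbf w\cdot\boldsymbol\mu(\pi)-\epsilon_P$, together with a vector $\hat{\boldsymbol\mu}$ with $\|\hat{\boldsymbol\mu}-\boldsymbol\mu(\hat\pi)\|_\infty\le\epsilon_F$.

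No policy affects the initial state. So all feature expectations lie in the box
$$\boldsymbol\mu_0+[-B,B]^k,\qquad\text{where }\boldsymbol\mu_0=E_{s\sim D}[\boldsymbol\phi(s)],\quad B=\frac{\gamma}{1-\gamma}.$$
We clip all estimates, including $\hat{\boldsymbol\mu}_E$, to this box, which cannot increase their errors.

We write $x_+=\max\{x,0\}$. For $0<\alpha\le1/4$, define $\Lambda(k,\alpha)=\ln\binom{k+\lceil\alpha^{-2}\rceil-1}{k-1}$. The bounds $(a/b)^b\le\binom ab\le(ea/b)^b$ give
$$\Lambda(k,\alpha)=\begin{cases}\Theta\big(\alpha^{-2}\ln(2k\alpha^2)\big)&\text{if }k\alpha^2\ge1,\\[2pt] \Theta\big(k\ln(2/(k\alpha^2))\big)&\text{if }k\alpha^2\le1.\end{cases}\tag{1}$$

## 3 Review of the MWAL Algorithm

MWAL begins with uniform weights on the features. After each planning call, it shifts weight multiplicatively toward the features on which the returned policy trails the expert. Its output is the uniform mixture of the returned policies. Its guarantee is the following.

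**Theorem 1 (Syed and Schapire [1]).** *Suppose that $H\ge\frac1{1-\gamma}\ln\frac1{\epsilon_H(1-\gamma)}$ and*
$$m\ge\frac{2}{(\epsilon'(1-\gamma))^2}\ln\frac{2k}{\delta},\qquad 0<\epsilon'\le\frac{\epsilon-(2\epsilon_F+\epsilon_P+2\epsilon_H+2\epsilon_R/(1-\gamma))}{3}.\tag{2}$$
*After $T\ge\frac{9\ln k}{2(\epsilon'(1-\gamma))^2}$ iterations, the output $\overline\psi$ of MWAL satisfies*
$$V(\overline\psi)\ge V(\pi_E)+v^*-\epsilon\tag{3}$$
*with probability at least $1-\delta$.*

The iteration count comes from a regret bound. Let $\mathbf w_t$ be the weight vector in iteration $t$, and let $\mathbf g_t$ be the normalized difference between the feature expectations of the returned policy and those of the expert. Multiplicative weights ensures that the *average* of $\mathbf g_t\cdot(\mathbf w_t-\mathbf w)$ over $t$ is $O(\sqrt{(\ln k)/T})$ for every $\mathbf w\in\mathbb S^k$. No algorithm has a worst-case average of smaller order [14], so an improvement has to come from a different kind of guarantee.

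## 4 Game Playing from a Random Prior

Solving the game requires less than small average regret. It is enough that
$$\text{for every }\mathbf w\in\mathbb S^k\text{ there is some }t\le T\text{ with }\mathbf g_t\cdot(\mathbf w_t-\mathbf w)<\alpha.\tag{4}$$
Indeed, (4) and the minmax theorem give
$$\max_{\boldsymbol\lambda\in\mathbb S^T}\min_i\sum_t\lambda(t)g_t(i)=\min_{\mathbf w\in\mathbb S^k}\max_t\mathbf g_t\cdot\mathbf w\ \ge\ \min_t\mathbf g_t\cdot\mathbf w_t-\alpha.\tag{5}$$
Each $\mathbf g_t\cdot\mathbf w_t$ is the payoff of a best response, so up to approximation errors it is at least the normalized game value. The mixture $\boldsymbol\lambda$ can be found by a linear program.

To achieve (4), we regard iteration $t$ as eliminating every $\mathbf w$ with $\mathbf g_t\cdot(\mathbf w_t-\mathbf w)\ge\alpha$. Totally corrective boosting [15] plays the surviving vector that is closest to the uniform prior in relative entropy. The distance grows by about $\alpha^2$ per iteration and cannot exceed $\ln k$.

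We instead draw the prior $\boldsymbol\xi$ uniformly from $\mathbb S^k$. If $K$ is the set of survivors, our potential is essentially
$$E_{\boldsymbol\xi}\exp\Big(-n\min_{\mathbf w\in K}\mathrm{KL}(\mathbf w\|\boldsymbol\xi)\Big),$$
with $n$ of order $\alpha^{-2}$ or somewhat smaller. This potential has two useful properties.

1. A single survivor keeps the potential above roughly $1/\binom{n+k-1}{n}$. This is the Dirichlet integral familiar from universal portfolios [16]. For $k\gg n$, it replaces $\ln k$ by about $\ln(k/n)$.
2. Relative entropy is jointly convex, so the integrand is log-concave in $\boldsymbol\xi$. We use this to show that playing the weighted average of the minimizers decreases the potential at the rate one would get with a fixed prior.

The second property is a relative of Grünbaum's centroid inequality [5]. The potential itself can be seen as an entropic counterpart of the volume of a Euclidean neighborhood of $K$, which Liu, Paes Leme and Schneider [17] used for contextual search.

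## 5 The Random Prior Apprenticeship Learning (RPAL) Algorithm

The algorithm makes three adjustments to this idea. It penalizes eliminated vectors instead of forbidding them, and it keeps the prior away from zero. Both changes simplify the computation. It also draws a scalar $z$, whose purpose is to keep the expert's feature expectations from affecting the leading constant.

Let $\Omega=\mathbb S^k\times[-1,1]$, with elements $\omega=(\boldsymbol\xi,z)$. The algorithm maintains a function $F_t(\mathbf w,\omega)$ that is strictly convex in $\mathbf w$. Define
$$f_t(\omega)=\min_{\mathbf w\in\mathbb S^k}F_t(\mathbf w,\omega),\qquad \mathbf W_t(\omega)=\arg\min_{\mathbf w\in\mathbb S^k}F_t(\mathbf w,\omega),$$
and let $\nu_t$ be the distribution on $\Omega$ with density proportional to $e^{-f_t}$.

---

**Algorithm 1** The RPAL algorithm

1. **Given:** An MDP\R, the estimate $\hat{\boldsymbol\mu}_E$, and parameters $\alpha,\sigma\in(0,1/4]$.
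2. Let $n=1+\big\lceil\sigma^2/((1-\sigma)\alpha)^2\big\rceil$ and $\mathbf b=(\hat{\boldsymbol\mu}_E-\boldsymbol\mu_0)/B$.
3. Initialize $F_1(\mathbf w,\omega)=n\sum_iw(i)\ln\dfrac{w(i)}{\xi(i)+1/(nk)}+\dfrac{n^2}{2}(\mathbf b\cdot\mathbf w-z)^2$.
4. **for** $t=1,\dots,T$ **do**
5. &emsp;Compute $\mathbf w_t\in\mathbb S^k$ with $\|\mathbf w_t-E_{\nu_t}[\mathbf W_t]\|_1\le\alpha\sigma/2$.
6. &emsp;Make a planning call with $\mathbf w_t$, obtaining $\hat\pi_t$ and $\hat{\boldsymbol\mu}_t$. Let $\mathbf g_t=(\hat{\boldsymbol\mu}_t-\hat{\boldsymbol\mu}_E)/B$.
7. &emsp;Set $F_{t+1}(\mathbf w,\omega)=F_t(\mathbf w,\omega)+5n\big(\mathbf g_t\cdot(\mathbf w-\mathbf w_t)+\alpha\big)_+$.
8. **end for**
9. Post-processing: Find $\boldsymbol\lambda\in\mathbb S^T$ maximizing $\min_i\sum_t\lambda(t)g_t(i)$. Return the mixed policy $\overline\psi$ that follows $\hat\pi_t$ with probability $\lambda(t)$.

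---

Theorem 2 is our main result. Its proof is in Supplement A.

**Theorem 2.** *Let $\epsilon'>0$, $\alpha=\min\{\epsilon'(1-\gamma)/\gamma,\,1/4\}$ and $\sigma\in(0,1/4]$. Suppose RPAL is run for*
$$T\ge\frac{2}{\sigma^2}\Big(1+8\sigma\sqrt{\ln(2/\sigma)}\Big)^2\left(\ln\binom{n+k-1}{n}+2\ln n+4\right)\tag{6}$$
*iterations. Then*
$$\min_{\mathbf w\in\mathbb S^k}\mathbf w\cdot(\boldsymbol\mu(\overline\psi)-\boldsymbol\mu_E)\ \ge\ v^*-\epsilon'-\epsilon_P-2\epsilon_F-2\|\hat{\boldsymbol\mu}_E-\boldsymbol\mu_E\|_\infty.\tag{7}$$
*If $H$, $m$ and $\epsilon'$ are as in Theorem 1, then $V(\overline\psi)\ge V(\pi_E)+v^*-\epsilon$ with probability at least $1-\delta$. For suitable $\sigma$, condition (6) is met by*

*(a) $T=O(\Lambda(k,\alpha))$, for all $k$ and $\alpha$;*

*(b) $T=(2+o(1))\,\alpha^{-2}\ln(k\alpha^2)$, whenever $\alpha\to0$ and $k\alpha^2\to\infty$.*

Theorems 1 and 2 use the same demonstrations and reach the same performance guarantee. The table compares our iteration count with the better of multiplicative weights and cutting planes, as $\alpha\to0$. The first three rows give orders of growth. The last row gives leading terms, and credits multiplicative weights with its optimally tuned constant for payoffs in $[-1,1]$ [14].

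| Number of features | Best earlier bound | RPAL |
|---|---|---|
| $k=\alpha^{-2}/\ln(1/\alpha)$ | $k\ln k$ | $k\ln\ln k$ |
| $k=\alpha^{-2}$ | $k\ln k$ | $k$ |
| $k=\alpha^{-2}\ln(1/\alpha)$ | $\alpha^{-2}\ln k$ | $\alpha^{-2}\ln\ln k$ |
| $k=\alpha^{-c}$, $c>2$ | $2\alpha^{-2}\ln k$ | $(2-4/c)\,\alpha^{-2}\ln k$ |

### 5.1 Running time

Only line 5 needs discussion. We use the following result on log-concave sampling [18, 19]. Suppose $f$ is convex and $\Gamma$-Lipschitz on a $d$-dimensional convex body that has diameter $r_2$ and contains a given ball of radius $r_1$. With evaluation and membership oracles, one can sample from the density proportional to $e^{-f}$, within total variation $\zeta$, in time polynomial in $d$, $\Gamma r_2$, $r_2/r_1$ and $1/\zeta$.

The function $F_t$ is jointly convex, so $f_t$ is convex. It is $O(n^2k)$-Lipschitz, because each $F_t(\mathbf w,\cdot)$ is. The body $\Omega$ has diameter $O(1)$ and contains a ball of radius $1/k$ in its affine hull. Evaluating $f_t$ and $\mathbf W_t$ means solving an explicit strongly convex program, which takes time polynomial in $k$, $n$, $t$ and the number of bits of accuracy.

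We therefore take $\zeta$ to be a small constant multiple of $\alpha\sigma$, and average $\mathbf W_t$ over $O(k^2(\alpha\sigma)^{-2}\ln(kT/\delta'))$ independent samples. By Hoeffding's inequality, line 5 then succeeds in every iteration with probability at least $1-\delta'$. For the values of $\sigma$ used in Theorem 2, the total work outside the planning calls is polynomial in $k$, $1/\alpha$ and $\ln(1/\delta')$, given $\boldsymbol\mu_0$ and $\hat{\boldsymbol\mu}_E$. This implementation adds $\delta'$ to the failure probability and does not change $T$.

### 5.2 When no expert is available

Our analysis works with any box that contains the feature expectations. Taking $\boldsymbol\mu_0=\mathbf 0$, $B=1/(1-\gamma)$ and $\hat{\boldsymbol\mu}_E=\boldsymbol\mu_E=\mathbf 0$ in the proof of (7) gives the following.

**Corollary 1.** *With these settings, $\alpha=\min\{\epsilon'(1-\gamma),1/4\}$, and $T$ as in (6),*
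$$V(\overline\psi)\ge\max_\psi\min_{\mathbf w\in\mathbb S^k}\mathbf w\cdot\boldsymbol\mu(\psi)-\epsilon'-\epsilon_P-2\epsilon_F-\frac{\epsilon_R}{1-\gamma}.$$

In fact, the proof of (5) uses nothing about MDPs. It applies to any zero-sum game with $k$ rows, payoffs in $[-1,1]$, and a best-response oracle. For example, when boosting on $k$ training examples, the number of weak-learner calls can be brought down to the number of hypotheses retained in [8].

## 6 When fewer iterations are allowed

Call an algorithm *planner-based* if it is given $k$, $\gamma$, $\boldsymbol\mu_0$ and the demonstrations, otherwise accesses the MDP only through planning calls, and returns a mixture of the policies obtained from those calls. It may be randomized. Both MWAL and RPAL are planner-based.

For the lower bounds we make the problem as easy as possible. The planner is exact, $\boldsymbol\mu_E$ is known, and $R^*=\mathbf w^*\cdot\boldsymbol\phi$ for some $\mathbf w^*\in\mathbb S^k$. In this case RPAL guarantees
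$$V(\overline\psi)\ge V(\pi_E)+v^*-B\alpha\tag{8}$$
for all $\mathbf w^*$ simultaneously.

**Theorem 3.** *Let $k\ge2$, $\gamma\in(0,1)$ and $\alpha\le1/4$. Suppose a planner-based algorithm makes at most $T$ calls, and for every MDP\R, expert, exact planner and $\mathbf w^*$ it achieves (8) with probability at least $1-\delta$.*

*(a) If $\delta\le1/10$, then $T=\Omega(\Lambda(k,\alpha))$.*

*(b) If $\delta<1/k$, or if with positive probability (8) holds for all $\mathbf w^*$ simultaneously, then $T\ge(2-o(1))\,\alpha^{-2}\ln(k\alpha^2)$ as $\alpha\to0$ and $k\alpha^2\to\infty$.*

The proof is in Supplement B. The iteration counts in Theorems 1 and 2 do not depend on $\delta$, so part (b) applies to every bound of that form. We do not determine the leading constant when $k\alpha^2$ stays bounded.

The constructions follow known patterns. Random matrices were used for sparsity lower bounds in [4, 8], and we sharpen that argument to obtain the constant. The nested boxes used for small $k$ adapt the lower bounds for convex minimization of Nemirovski and Yudin [20] and Braun, Guzmán and Pokutta [21].

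## Supplement A: Proof of Theorem 2

We use two standard facts. Prékopa's theorem [22] states that if $h(x,y)$ is log-concave, then $x\mapsto\int h(x,y)\,dy$ is log-concave. Pinsker's inequality is equivalent to the statement that $\sum_iw(i)\ln w(i)$ is 1-strongly convex on $\mathbb S^k$ with respect to $\|\cdot\|_1$.

Each $F_t$ is jointly convex in $(\mathbf w,\omega)$, since $(x,y)\mapsto x\ln(x/y)$ is convex. Also $\mathbf g_t=\mathbf a_t-\mathbf b$, where $\mathbf a_t=(\hat{\boldsymbol\mu}_t-\boldsymbol\mu_0)/B$ and $\mathbf b$ both lie in $[-1,1]^k$. Define
$$\kappa=\frac{n^2}{n+1}\ge n-1,\qquad Z_t=E\big[e^{-f_t(\omega)}\big],$$
where the expectation is over uniform $\omega\in\Omega$.

**Lemma 1.** *For all $\mathbf w\in\mathbb S^k$ and $\omega\in\Omega$,*
$$F_t(\mathbf w,\omega)\ge f_t(\omega)+\frac\kappa2\big(\mathbf g_t\cdot(\mathbf w-\mathbf W_t(\omega))\big)^2.$$

*Proof.* Let $\mathbf d=\mathbf w-\mathbf W_t(\omega)$. The penalties are convex and $\mathbf W_t(\omega)$ is the minimizer. So the strong convexity of the two terms of $F_1$ gives
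$$F_t(\mathbf w,\omega)-f_t(\omega)\ge\tfrac12\big(n\|\mathbf d\|_1^2+n^2(\mathbf b\cdot\mathbf d)^2\big).$$
By the Cauchy-Schwarz inequality,
$$(\mathbf g_t\cdot\mathbf d)^2\le(\|\mathbf d\|_1+|\mathbf b\cdot\mathbf d|)^2\le\Big(\frac1n+\frac1{n^2}\Big)\big(n\|\mathbf d\|_1^2+n^2(\mathbf b\cdot\mathbf d)^2\big),$$
and $1/n+1/n^2=1/\kappa$. ∎

The next lemma takes the place of Grünbaum's inequality. The random variable in it need not be log-concave. We require only that a log-concave function fit between its tail and a smoothed version of its tail.

**Lemma 2.** *Let $X$ be a bounded random variable with $E[X]\ge\sigma$, where $0<\sigma\le1/4$. Suppose $S$ is a nonincreasing log-concave function such that*
$$\Pr(X\ge x)\le S(x)\le E\big[e^{-(x-X)_+^2/2}\big]\quad\text{for all }x\in\mathbb R.\tag{9}$$
*Then*
$$E\big[1-e^{-X_+^2/2}\big]\ \ge\ p_\sigma\triangleq\frac{\sigma^2}{2\big(1+8\sigma\sqrt{\ln(2/\sigma)}\big)^2}.$$

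*Proof.* Let $\varphi(x)=1-e^{-x_+^2/2}$ and $p=E[\varphi(X)]$. Then $p>0$. We may assume that $p<\sigma^2/2\le1/32$, since otherwise there is nothing to prove.

We first bound $S(0)$ from below. Let $G(x)=\Pr(X\ge x)$. Since $\Pr(G(X)\le u)\le u$ for $u\in[0,1]$, we have $E[\ln G(X)]\ge\int_0^1\ln u\,du=-1$. By monotonicity and Jensen's inequality,
$$\ln S(0)\ge\ln S(E[X])\ge E[\ln S(X)]\ge E[\ln G(X)]\ge-1.$$

Next let $x_0=\sqrt{8\ln(1/p)}$, so that $\varphi(x_0/2)=1-p$. By (9) and Markov's inequality,
$$S(x_0)\le e^{-x_0^2/8}+\Pr(X>x_0/2)\le p+\frac{p}{1-p}\le3p.$$
Hence $S(x_0)/S(0)\le3ep\le1/e$. Log-concavity now gives $S(x)\le3p\,e^{-(x-x_0)/x_0}$ for $x\ge x_0$, and therefore
$$E[(X-x_0)_+]\le\int_{x_0}^\infty S(x)\,dx\le3px_0.\tag{10}$$

For $x\ge0$ we have $\varphi(x)/(1-\varphi(x))=e^{x^2/2}-1\ge x^2/2$. Thus $x(1-\varphi(x))\le x\sqrt{1-\varphi(x)}\le\sqrt{2\varphi(x)}$. Applying this at $x=\min\{X_+,x_0\}$, and using the monotonicity of $\varphi$ and Jensen's inequality, we get
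$$E[\min\{X_+,x_0\}]\le E\big[\sqrt{2\varphi(X)}+x_0\varphi(X)\big]\le\sqrt{2p}+px_0.\tag{11}$$
Adding (10) and (11) gives
$$\sigma\le E[X_+]\le\sqrt{2p}+4px_0=\sqrt{2p}\Big(1+8\sqrt{p\ln(1/p)}\Big).$$
Finally, $p<\sigma^2/2<1/e$ implies $p\ln(1/p)\le(\sigma^2/2)\ln(2/\sigma^2)\le\sigma^2\ln(2/\sigma)$. Substituting this and solving for $p$ proves the lemma. ∎

**Lemma 3.** *In every iteration, $Z_{t+1}\le(1-p_\sigma)Z_t$.*

*Proof.* Let $U(\mathbf w)=\mathbf g_t\cdot(\mathbf w-\mathbf w_t)+\alpha$. Since $\|\mathbf g_t\|_\infty\le2$, we have $U\le5$ on $\mathbb S^k$. Let $X=\sqrt\kappa\,U(\mathbf W_t(\omega))$, where $\omega\sim\nu_t$. Lines 2 and 5 of the algorithm give
$$E[X]\ge\sqrt\kappa\,(1-\sigma)\alpha\ge\sigma.$$

To apply Lemma 2, define
$$h(x,\omega)=\min\{F_t(\mathbf w,\omega):\mathbf w\in\mathbb S^k,\ \sqrt\kappa\,U(\mathbf w)\ge x\},\qquad S(x)=\frac{\int_\Omega e^{-h(x,\omega)}\,d\omega}{\int_\Omega e^{-f_t(\omega)}\,d\omega},$$
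where an empty minimum is $+\infty$. The function $h$ is obtained by minimizing a jointly convex function over $\mathbf w$, subject to a constraint that is affine in $(\mathbf w,x)$. So $h$ is convex in $(x,\omega)$, and $S$ is log-concave by Prékopa's theorem. Clearly $S$ is nonincreasing.

If $X(\omega)\ge x$, then $\mathbf W_t(\omega)$ is feasible and $h(x,\omega)=f_t(\omega)$. This proves the left inequality in (9). Lemma 1 gives $h(x,\omega)\ge f_t(\omega)+(x-X(\omega))_+^2/2$, which proves the right inequality. Hence $E[e^{-X_+^2/2}]\le1-p_\sigma$.

It remains to show that
$$f_{t+1}(\omega)\ge f_t(\omega)+X(\omega)_+^2/2,\tag{12}$$
since then $Z_{t+1}/Z_t=E_{\nu_t}[e^{-(f_{t+1}-f_t)}]\le1-p_\sigma$. Let $u_0=U(\mathbf W_t(\omega))$. If $u_0\le0$, then (12) is immediate. Otherwise, Lemma 1 gives
$$f_{t+1}(\omega)-f_t(\omega)\ge\min_{u\in\mathbb R}\Big[\frac\kappa2(u-u_0)^2+5nu_+\Big].$$
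For $u\le0$ the bracket is at least $\kappa u_0^2/2$. For $u>0$ it is at least $\kappa u_0^2/2+(5n-\kappa u_0)u$, and $\kappa u_0\le5n$. This proves (12). ∎

**Lemma 4.** *We have $Z_1\le e$. If (4) fails, then*
$$Z_{T+1}\ge\left[2(en)^{3/2}\binom{n+k-1}{n}\right]^{-1}.$$

*Proof.* The numbers $\xi(i)+1/(nk)$ sum to $1+1/n$. Since relative entropy is nonnegative, $f_1\ge-n\ln(1+1/n)\ge-1$, and so $Z_1\le e$.

If (4) fails, there is a $\mathbf w\in\mathbb S^k$ at which all $T$ penalties vanish. Then $f_{T+1}(\omega)\le F_1(\mathbf w,\omega)$ for every $\omega$. With $x_i=nw(i)$, and omitting factors with $x_i=0$, this gives
$$Z_{T+1}\ge E_{\boldsymbol\xi}\Big[\prod_i\Big(\frac{\xi(i)}{w(i)}\Big)^{x_i}\Big]\cdot E_z\big[e^{-n^2(\mathbf b\cdot\mathbf w-z)^2/2}\big].$$
With probability at least $1/(2n)$ we have $|z-\mathbf b\cdot\mathbf w|\le1/n$. So the second factor is at least $e^{-1/2}/(2n)$. By the Dirichlet integral, the first factor equals
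$$\frac{(k-1)!\,n^n}{(n+k-1)!}\prod_i\frac{\Gamma(1+x_i)}{x_i^{x_i}}=\binom{n+k-1}{n}^{-1}\frac{n^n}{n!}\prod_i\frac{\Gamma(1+x_i)}{x_i^{x_i}}.$$
Now $\Gamma(1+x)\ge\int_x^\infty x^xe^{-u}du=x^xe^{-x}$, so the product is at least $e^{-n}$. Also $n!\le e\sqrt n\,(n/e)^n$. The first factor is therefore at least $\big[e\sqrt n\binom{n+k-1}{n}\big]^{-1}$. ∎

**Proof of Theorem 2.** If (4) failed, Lemmas 3 and 4 would give
$$p_\sigma T\le\ln\frac{Z_1}{Z_{T+1}}\le\ln\binom{n+k-1}{n}+\frac32\ln n+\frac52+\ln2,$$
which contradicts (6). So (4) holds, and hence so does (5).

Let $\epsilon_E=\|\hat{\boldsymbol\mu}_E-\boldsymbol\mu_E\|_\infty$, and let $\psi^*$ attain $v^*$. For each $t$,
$$B\,\mathbf g_t\cdot\mathbf w_t\ge\mathbf w_t\cdot(\boldsymbol\mu(\psi^*)-\boldsymbol\mu_E)-\epsilon_P-\epsilon_F-\epsilon_E\ge v^*-\epsilon_P-\epsilon_F-\epsilon_E.$$
Each coordinate of $\boldsymbol\mu(\overline\psi)-\boldsymbol\mu_E$ is within $\epsilon_F+\epsilon_E$ of the same coordinate of $B\sum_t\lambda(t)\mathbf g_t$. Together with (5) and $B\alpha\le\epsilon'$, this proves (7).

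Truncating the trajectories biases each coordinate of $\hat{\boldsymbol\mu}_E$, before clipping, by at most $\gamma^H/(1-\gamma)\le\epsilon_H$. By Hoeffding's inequality and a union bound, $\epsilon_E\le\epsilon'+\epsilon_H$ except with probability $2k\exp(-m(\epsilon'(1-\gamma))^2/2)\le\delta$. If $\mathbf w$ attains $\epsilon_R$, then $|V(\pi)-\mathbf w\cdot\boldsymbol\mu(\pi)|\le\epsilon_R/(1-\gamma)$ for every policy $\pi$. So with probability at least $1-\delta$, inequality (7) gives
$$V(\overline\psi)-V(\pi_E)\ge v^*-3\epsilon'-\epsilon_P-2\epsilon_F-2\epsilon_H-\frac{2\epsilon_R}{1-\gamma}\ge v^*-\epsilon.$$

For part (a), take $\sigma=1/4$. Then $2\le n\le\lceil\alpha^{-2}\rceil$, so
$$1\le\ln(n+1)\le\ln\binom{n+k-1}{n}\le\Lambda(k,\alpha),$$
and the right side of (6) is $O(\Lambda(k,\alpha))$.

For part (b), let $L=\ln(k\alpha^2)$ and $\sigma=\max\{\sqrt\alpha,1/L\}$. Then $\sigma\to0$ and $n=(1+o(1))\sigma^2/\alpha^2\to\infty$. Also $k/n\le k\alpha^2/\sigma^2\le L^2e^L$. Hence
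$$\ln\binom{n+k-1}{n}+2\ln n+4\le n\ln\big(e(1+k/n)\big)+o(n)\le(1+o(1))\,nL.$$
The right side of (6) is thus at most $(2+o(1))L/\alpha^2$. ∎

## Supplement B: Proof of Theorem 3

Any finite list of vectors in $[-1,1]^k$, which we call *columns*, defines an MDP\R as follows. The start state has feature vector $\mathbf 0$. For each column $\mathbf a$, one action leads to an absorbing state with feature vector $\mathbf a$. A policy that takes this action has feature expectations $B\mathbf a$.

The expert takes one further action, whose column is $(-1,\dots,-1)$. So the demonstrations reveal nothing about the other columns, and the expert's column is of no use in a mixture. Moreover, $V(\pi_E)+v^*$ equals $B$ times the largest minimum coordinate of a mixture of columns.

For $0<\rho\le1/2$, let $\mathrm{kl}(\rho)=\frac{1+\rho}2\ln(1+\rho)+\frac{1-\rho}2\ln(1-\rho)$. Its power series shows that $\rho^2/2\le\mathrm{kl}(\rho)\le(1+\rho^2)\rho^2/2$.

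**Lemma 5.** *Let $\boldsymbol\lambda\in\mathbb S^r$ and $0<\rho\le1/2$, and let $\mathbf x$ be uniform on $\{-1,1\}^r$. Then*
$$\Pr(\boldsymbol\lambda\cdot\mathbf x\le-\rho)\ge\tfrac1{24}\exp\big(-r\,\mathrm{kl}(\rho)-5\rho\sqrt r\big).$$

*Proof.* Let $Q$ make the signs independent with mean $-\rho$. Each sign has kurtosis $(1+3\rho^2)/(1-\rho^2)\le3$. So under $Q$ the centered variable $Y=\boldsymbol\lambda\cdot\mathbf x+\rho$ satisfies $E[Y^4]\le3E[Y^2]^2$. By the Hölder and Cauchy-Schwarz inequalities,
$$\frac{E[Y^2]^{3/2}}{E[Y^4]^{1/2}}\le E|Y|=2E[(-Y)_+]\le2\sqrt{E[Y^2]\,Q(Y\le0)}.$$
Hence $Q(Y\le0)\ge1/12$.

Under $Q$, the log-likelihood ratio of $Q$ to the uniform distribution has mean $r\,\mathrm{kl}(\rho)$ and variance $r(1-\rho^2)\operatorname{artanh}^2\rho\le r\rho^2$. By Chebyshev's inequality, it exceeds $r\,\mathrm{kl}(\rho)+5\rho\sqrt r$ with probability at most $1/25$. Changing measure on the rest of the event $\{Y\le0\}$ proves the lemma, since $1/12-1/25>1/24$. ∎

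**Lemma 6.** *For each $\eta\in(0,1/4]$ there is an $L_0(\eta)$ with the following property. Suppose $\alpha\le1/4$ and $L=\ln(k\alpha^2)\ge L_0(\eta)$. Let $\rho=(1+2\eta)\alpha$ and $r=\lfloor(1-\eta)L/\mathrm{kl}(\rho)\rfloor$.*

*(i) There is a list of columns whose average has all coordinates at least $-\eta\alpha$, while every mixture of at most $r$ of them has a coordinate at most $-\rho$.*

*(ii) With probability at least $0.9$, every mixture of $r$ independent uniform columns from $\{-1,1\}^k$ has a coordinate at most $-\rho$.*

*Proof.* All estimates below hold for $L$ large in terms of $\eta$ alone. In particular, $\alpha^{-2}\le r\le2L/\alpha^2\le k/2$ and $\rho^2r\le2L$.

Draw a uniform $k\times N$ sign matrix with $N=\lceil4L/(\eta\alpha)^2\rceil$. Replace each row whose average is below $-\eta\alpha$ by a row of ones. The rows remain independent, and by Hoeffding's inequality each is replaced with probability at most $e^{-2L}$. Fix a mixture $\boldsymbol\lambda$ of at most $r$ columns. By Lemma 5, a given row has inner product at most $-\rho$ with $\boldsymbol\lambda$ with probability at least
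$$\tfrac1{24}e^{-(1-\eta)L-5\sqrt{2L}}-e^{-2L}\ \ge\ q\triangleq e^{-(1-\eta/2)L}.$$

We pass to all mixtures by a sample compression argument [23]. For a given set of $r$ columns, maximizing the minimum coordinate is a linear program with $r+1$ variables, one equality and $k+r$ inequalities. It has an optimal vertex, which is the unique solution of the equality together with $r$ tight inequalities.

Each choice of $r$ columns and $r$ inequalities thus defines at most one candidate mixture, and that candidate depends on at most $r$ rows. Conditionally on those rows, all its coordinates exceed $-\rho$ with probability at most $(1-q)^{k-r}$. So the probability that some mixture of at most $r$ columns has all coordinates above $-\rho$ is at most
$$\binom Nr\binom{k+r}{r}e^{-qk/2}\le\Big(\frac{eN}{r}\cdot\frac{2ek}{r}\Big)^re^{-qk/2}\le\exp\left(\frac{4L^2-e^{\eta L/2}/2}{\alpha^2}\right)\le0.1.$$
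Here we used $N/r\le5L/\eta^2$ and $k/r\le e^L$. This proves (i). Replacing rows only increased the entries, so the first $r$ columns of the original matrix satisfy (ii). ∎

**Proof of Theorem 3(b).** Use the columns from Lemma 6(i), with a planner that returns deterministic policies. The algorithm's input does not depend on $\mathbf w^*$. Under either hypothesis, with positive probability its output satisfies (8) at all $k$ vertices of $\mathbb S^k$. The corresponding mixture of columns then has all coordinates at least $-(1+\eta)\alpha>-\rho$. So it uses more than $r$ columns, and
$$T\ge r+1\ge\frac{2(1-\eta)}{(1+2\eta)^2(1+4\alpha^2)}\cdot\frac{L}{\alpha^2}.$$
Since $\eta$ is arbitrary, the claim follows. ∎

**Proof of Theorem 3(a).** Let $C=e^{L_0(1/4)}$. In the first two cases below, the columns depend on hidden uniform signs, and one column is $\mathbf 0$. We choose $\mathbf w^*$ so that every other column has payoff below $-\alpha$. The algorithm can then achieve (8) only if some call returns the zero column. The planner breaks ties in favor of the smallest index, with the zero column last. We set $\operatorname{sign}(0)=1$.

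*Case 1: $k\alpha^2\ge C$.* Take $r$ from Lemma 6 with $\eta=1/4$, so that $r\ge16$ and $r=\Omega(\Lambda(k,\alpha))$. Let $\mathbf h_1,\dots,\mathbf h_r$ be independent uniform sign vectors, known to the algorithm. The nonzero columns are $s_j\mathbf h_j$, where the signs $s_j$ are hidden. By Lemma 6(ii) and the minmax theorem, a suitable $\mathbf w^*$ exists with probability at least $0.9$.

To answer a call with $\mathbf w$, reveal the remaining signs in decreasing order of $|\mathbf h_j\cdot\mathbf w|$, breaking ties by index. Stop at the first *miss*, meaning an index with $s_j=\operatorname{sign}(\mathbf h_j\cdot\mathbf w)$, or when no signs remain. After a miss, the planner prefers that column to the zero column and to every unrevealed column. So in either case its answer is determined by the revealed signs, and the unrevealed signs remain uniform.

It follows that the indicators of misses are independent fair coins, and each call contains at most one miss. The zero column can be returned only once all $r$ signs are revealed. If $T\le r/4$, this requires at most $r/4$ misses in $r$ tosses, which has probability at most $e^{-r/8}$. The algorithm then fails with probability at least $0.9-e^{-2}>1/10$, and hence does so on some fixed instance.

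*Case 2: $k\alpha^2\le10^{-4}$.* Let $d$ be the largest power of two with $2d\le k$, and let $\mathbf Q$ be a $d\times d$ Hadamard matrix. Define
$$\mathbf y(\mathbf w)=\mathbf Q\,\big(w(i)-w(d+i)\big)_{i\le d}\in[-1,1]^d.$$
Let $J$ be the largest integer with $12^J<1/(6\alpha\sqrt d)$. Then $J\ge1$, and $dJ=\Omega(\Lambda(k,\alpha))$ by (1).

For each level $\ell=1,\dots,J$, draw hidden signs $\mathbf s_\ell\in\{-1,1\}^d$. Set $r_\ell=4^{-\ell}/\sqrt d$, $\mathbf c_0=\mathbf 0$ and $\mathbf c_\ell=\mathbf c_{\ell-1}+r_\ell\mathbf s_\ell$. Note that $\|\mathbf c_{\ell'}-\mathbf c_\ell\|_\infty\le r_\ell/3$ for $\ell'\ge\ell$. The nonzero columns, ordered lexicographically by $(\ell,j,\pm)$, are the vectors representing the affine functions
$$\mathbf w\mapsto3^{-\ell}\big(\pm(y_j(\mathbf w)-c_\ell(j))-r_\ell/2\big)$$
on $\mathbb S^k$. Their entries lie in $[-1,1]$.

Since $\|\mathbf Q^{-1}\mathbf c_J\|_1\le\|\mathbf c_J\|_2\le1/3$, there is a $\mathbf w^*\in\mathbb S^k$ with $\mathbf y(\mathbf w^*)=\mathbf c_J$. At $\mathbf w^*$, each column of level $\ell$ has payoff at most $-3^{-\ell}r_\ell/6<-\alpha$.

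To answer a call with $\mathbf y=\mathbf y(\mathbf w)$, reveal the remaining signs level by level. Within level $\ell$, proceed in decreasing order of $|y_j-c_{\ell-1}(j)|$, breaking ties by index. Stop at the first miss, now meaning $s_\ell(j)\ne\operatorname{sign}(y_j-c_{\ell-1}(j))$, or when no signs remain. At a miss,
$$|y_j-c_\ell(j)|=r_\ell+|y_j-c_{\ell-1}(j)|,$$
so the planner prefers one of the columns $(\ell,j,\pm)$ to every unrevealed column of level $\ell$. Furthermore $\Delta=\|\mathbf y-\mathbf c_\ell\|_\infty\ge r_\ell$. The best column of level $\ell$ has payoff at least $3^{-\ell}\Delta/2>0$, while every deeper column has payoff at most
$$3^{-\ell-1}(\Delta+r_\ell/3)\le\tfrac49\,3^{-\ell}\Delta.$$
So the answer is determined by the revealed signs and is not the zero column. As in Case 1, if $T\le dJ/4$, the algorithm succeeds with probability at most $e^{-dJ/8}<0.9$.

*Case 3: $10^{-4}<k\alpha^2<C$.* Here $\Lambda(k,\alpha)=O(k)$. If $k\ge16C$, the algorithm also achieves the weaker accuracy $\alpha'=\sqrt{C/k}\le1/4$, and Case 1 gives $T=\Omega(k)$. Otherwise $\Lambda(k,\alpha)=O(1)$, and at least one call is needed to return a policy. ∎
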